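# Limits of Kernel Multi-Class Classification in the Huber ε-Contamination Model with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathnashyam and Gittens analyze Subquantile Minimization for kernel classification with Gaussian features when an $\epsilon$ fraction of the sample is corrupted. We determine how far error bounds for the multi-class weights can be improved. Suppose the labels follow a softmax model with $K\ge3$ classes whose weights have joint norm at most $R\ge 1$.

For isotropic features in dimension at least $K$, the large-sample minimax error is $\min\{1,\epsilon e^{\Lambda(K,R)}\}$, up to a fixed polynomial in $K$ and $R$, for an explicit $\Lambda$. Once $K$ exceeds a constant multiple of $R^{2/3}$, the exponent is $c_\star R^{2/3}$ with $c_\star\approx1.18$. This gives a sharp threshold when $K\ge R^{4/3}$ and the dimension and the norms of corrupted features are $e^{o(R^{2/3})}$. Write $\epsilon+1/n=e^{-bR^{2/3}}$ and let $R\to\infty$. If $b>c_\star$, every stationary point of Subquantile Minimization has vanishing error. If $b<c_\star$, every estimator has worst-case error $\Omega(R)$.

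For an arbitrary Gaussian design we determine the exponent up to absolute constant factors. With eigenvalues $i^{-\alpha}$ and, for example, $K\asymp R$, it has order $R^{2/(3+\alpha)}$.

## 1 Introduction

Error bounds for logistic models usually contain a curvature constant that is exponential in the norm of the weights. For two classes and Gaussian features, the true dependence is polynomial [OB21, HM23, CLM24]. The constant matters most under contamination, where it multiplies an error term that further data cannot reduce.

**Definition 1** (ε-Contamination). Fix $0\le\epsilon<1/2$. After $n$ independent samples are drawn, an adversary who sees them and knows their distribution replaces at most $\lfloor\epsilon n\rfloor$ of them. The learner receives the result.

Rathnashyam and Gittens [RG] study this model with Gaussian features $\phi(\mathbf x)\sim\mathcal N(0,\Sigma)$ and weights in a Hilbert ball of radius $R$. Their bound for two classes (Theorem 17) has a factor exponential in $R$. Their multi-class bound (Theorem 18, whose proof is marked as in progress) displays no dependence on $R$ or on the number of classes, and it tends to zero with $n$.

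The usual two-point argument shows that the error cannot tend to zero at a fixed $\epsilon>0$. We ask how large it must remain. With many classes, the answer is neither polynomial in $R$ nor exponential in $R$.

**Theorem 2** (Informal). *Suppose the features are Gaussian with $\|\Sigma\|_{\rm op}=1$, and the labels follow a softmax model with $K\ge3$ classes and weights of joint norm at most $R\ge1$. Let $\mathfrak M_\infty(\epsilon)$ be the minimax $L^2$ error of the centered logits as $n\to\infty$.*

*Isotropic Design: If $\Sigma=\mathbf I_d$ and $d\ge K$, then up to a factor $C(KR)^6$,*
$$\mathfrak M_\infty(\epsilon)\approx\min\{1,\epsilon e^{\Lambda(K,R)}\}.$$
*The exponent is explicit for every $K$, and equals $c_\star R^{2/3}$ for $K\ge CR^{2/3}$.*

*General Kernels: For every trace-class $\Sigma$, with an exponent $\Gamma$ computed from $K$, $R$ and the eigenvalues,*
$$c\min\{1,\epsilon(Ke^\Gamma)^{1/25}\}\le\mathfrak M_\infty(\epsilon)\le C\epsilon(Ke^\Gamma)^{12}.$$

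*The lower bounds hold for all estimators, even if only labels are corrupted.*

The power $2/3$ comes from the following picture. Put one class at the origin and surround it with $m$ classes of norm $R/\sqrt m$. Either the central class loses by a margin of order $R/\sqrt m$, or all $m$ competing logits are unusually small, which has probability $e^{-\Omega(m)}$. The two costs balance at $m\asymp R^{2/3}$. The central class is then almost never observed, so its weight can be moved without detection. We prove that no arrangement hides a class much better than a regular simplex does.

### 1.1 Related Work

**Subquantile Minimization for Kernel Learning [RG].** Our setting and estimator come from this work. Its sequel [RG24] treats linear regression and single neurons under squared loss.

**Finite-Sample Performance of the Maximum Likelihood Estimator in Logistic Regression [CLM24].** For a well-specified binary model with Gaussian design, Chardon, Lerasle and Mourtada show that order $Rd$ samples suffice for optimal excess risk. This sharpens the polynomial bounds of [OB21]. Hsu and Mazumdar [HM23] give nearly matching bounds for estimating the direction. Our results show that polynomial sample complexity for the weights does not extend to many classes.

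**Multinomial Logistic Regression in High Dimensions [TB23, AMS25].** These works give precise asymptotics with the number of classes and the signal strength bounded. The general-purpose approach to curvature restricts to bounded logits, which costs a factor $e^{O(R)}$. We know of no earlier work that finds the correct growth jointly in $K$ and $R$. The robust multi-class algorithms of [DIM26] concern classification error, a different target.

**Minimum Distance Estimation [Yat85, DL88, CGR18].** It is classical that contamination error is governed by a modulus of continuity in total variation. We use this principle in both directions. Our contribution is to compute the modulus.

**The Gaussian Correlation Inequality for Centered Convex Sets [NT25].** Our sharp constant rests on this theorem of Nakamura and Tsuji. Šidák's symmetric inequality [Šid67] would give the power $2/3$ but not the constant. The closest result on one-sided events is Mulgund's solution of the weak simplex conjecture [Mul26], which compares Gaussian maxima at a common threshold. Our Proposition 15 is a relative of that theorem for unequal thresholds, and our function $-I$ is the potential in his tilting argument. We give a different, short derivation.

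### 1.2 Contributions

1. For isotropic design with $d\ge K\ge3$, we find the smallest possible class probability and the minimax contamination error, up to polynomials of absolute degree (Theorems 8 and 9).
2. For isotropic design with $K\ge R^{4/3}$, and with subexponential dimension and outlier norms, we prove a sharp threshold in both $\epsilon$ and $n$. Subquantile Minimization attains it (Theorem 10).
3. For every Gaussian design we identify the exponent, up to absolute constant factors, through a water-filling equation (Theorem 11).

## 2 Subquantile Minimization for Multi-Class Classification

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Assumption 3** (Gaussian Design and Softmax Labels). The feature $\phi=\phi(\mathbf x)$ has law $\mathcal N(0,\Sigma)$ in a separable Hilbert space $\mathcal H$. The operator $\Sigma$ is trace class, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ (padded with zeros) and eigenvectors $\mathbf e_i$. For $K\ge3$ and $R\ge1$, the true weights $W^*$ lie in
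$$\mathcal B=\Big\{W=(w_1,\dots,w_K):\ \|W\|_{\mathcal H}^2\triangleq\sum_j\|w_j\|^2\le R^2\Big\}.$$
Under weights $W$, the label is $j$ with probability $p_j=e^{Z_j}/\sum_le^{Z_l}$, where $Z_j=\langle w_j,\phi\rangle$. We write $P_W$ for the law of $(\phi,y)$.

The condition $\lambda_1=1$ is a normalization. Adding the same vector to every $w_j$ leaves $P_W$ unchanged, so we measure error by
$$\|W\|_\Sigma^2\triangleq\sum_j\|\Sigma^{1/2}(w_j-\bar w)\|^2=\frac1K\sum_{i<j}\|\Sigma^{1/2}(w_i-w_j)\|^2,$$
where $\bar w$ is the average of the $w_j$. Since $\|W\|_\Sigma\le\|W\|_{\mathcal H}$, our lower bounds also hold in the Hilbert norm used in [RG]. Define
$$\mathfrak M_n(\epsilon)=\inf_{\hat W}\ \sup_{W^*\in\mathcal B}\ \sup_{\text{adversary}}\mathbb E\|\hat W-W^*\|_\Sigma,\qquad\mathfrak M_\infty(\epsilon)=\limsup_{n\to\infty}\mathfrak M_n(\epsilon).$$
The estimator may know $\Sigma$, $R$ and $\epsilon$. Returning zero gives error at most $R$. We write $\bar\epsilon=\epsilon+1/n$.

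Let $\tilde\ell_i(W)$ be the negative log-likelihood of the $i$-th observed sample. Subquantile Minimization minimizes over $\mathcal B$ the average of the $n-\lfloor\epsilon n\rfloor$ smallest losses.

**Definition 4** (Stationary Point). A point $\hat W\in\mathcal B$ is stationary if, for some set $S$ indexing $n-\lfloor\epsilon n\rfloor$ smallest losses at $\hat W$,
$$\Big\langle\sum_{i\in S}\nabla\tilde\ell_i(\hat W),\,W-\hat W\Big\rangle\ge0\qquad\text{for all }W\in\mathcal B.$$

This is the first-order notion in [RG]. It includes their Moreau stationary points, because the average loss over $S$ is a smooth upper bound on the objective that is tight at $\hat W$.

## 3 Theory

We first reduce the statistical problem to an extremal problem for Gaussian vectors. We then solve that problem for isotropic design and for general kernels.

### 3.1 Reduction to the Rarest Class

Define
$$\pi_\star=\inf_{W\in\mathcal B}\min_j\mathbb E\,p_j,\qquad\kappa=\frac{K^5R^4}{\pi_\star}.$$
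Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma says that, up to polynomial factors, a rare class is the only obstacle to identifying the weights.

**Lemma 5.** *For all $W,W'\in\mathcal B$,*
$$\|W-W'\|_\Sigma\le C\kappa\,\mathrm{TV}(P_W,P_{W'}),\qquad\|W-W'\|_\Sigma^2\le C\kappa\,H^2(P_W,P_{W'}).$$

See Appendix B.1.

**Theorem 6** (Upper Bounds).

*(a) $\mathfrak M_\infty(\epsilon)\le C\kappa\epsilon$.*

*(b) Suppose each observed feature satisfies $\|\tilde\phi_i\|^2\le\max\{Q,\|\phi_i\|^2\}$, where $\phi_i$ is the clean feature. Put*
$$\eta=\epsilon\Big(\sqrt Q+\sqrt{\operatorname{Tr}\Sigma}+\sqrt{\log(1/\epsilon)}\Big),\qquad\zeta_n=\inf_{d\ge1}\Big\{\frac{dK\log(3Rn)}n+R\Big(\sum_{i>d}\lambda_i\Big)^{1/2}\Big\},$$
*with $\eta=0$ when $\epsilon=0$. Every choice of stationary point $\hat W$ satisfies*
$$\mathbb E\|\hat W-W^*\|_\Sigma\le C\sqrt{\kappa R\eta}+C\sqrt{\kappa\zeta_n}.$$
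*If $\lambda_{\min}(\Sigma)>0$, the first term may be replaced by $C\kappa\eta/\sqrt{\lambda_{\min}(\Sigma)}$.*

See Appendix B.2. Note that $\zeta_n\to0$ for every trace-class $\Sigma$. Part (b) is a valid replacement for [RG, Theorem 18]. All our lower bounds come from the following lemma.

**Lemma 7** (Moving Rare Classes). *Let $W\in\mathcal B$ have $w_j=0$ for all $j$ in a set $A$ of size $h$, where $1\le h\le K/2$. Put $T=\sum_{j\notin A}e^{Z_j}$, and let $\xi=\langle\mathbf e_i,\phi\rangle$ for some $i$ with $\lambda_i=1$. Suppose $\delta>0$ satisfies*
$$\|W\|_{\mathcal H}^2+h\delta^2\le R^2\qquad\text{and}\qquad h\delta\,\mathbb E\big[|\xi|e^{\delta|\xi|}/T\big]\le\bar\epsilon/4.$$
*Then $\mathfrak M_n(\epsilon)\ge\delta\sqrt h/6$, even if only labels may be corrupted.*

See Appendix B.3.

### 3.2 Isotropic Design

Let $F$ be the standard normal distribution function, and set
$$G(\mu)=\min_{z\in\mathbb R}\Big\{\frac{\mu^2}2+\mu z-\log F(z)\Big\},\qquad c_\star=\max_{\mu>0}\mu^{-2/3}G(\mu).$$
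By Lemma 13, the maximum is attained at a unique $\mu_\star$. Numerically, $\mu_\star\approx0.585$ and $c_\star\approx1.18$. No proof uses these values. Define
$$\Lambda=\Lambda(K,R)=\begin{cases}K\,G(R/K^{3/2})&\text{if }K\le(R/\mu_\star)^{2/3},\\[2pt] c_\star R^{2/3}&\text{otherwise.}\end{cases}$$
In the first case, Lemma 13 gives $\Lambda=K\log(\sqrt{2\pi}\,R/K^{3/2})+O(K^4/R^2)$.

**Theorem 8** (The Rarest Class). *For every $\Sigma$, we have $\pi_\star\ge c(KR)^{-1}e^{-\Lambda}$. If $\Sigma=\mathbf I_d$ with $d\ge K$, then also $\pi_\star\le CR^4e^{-\Lambda}$.*

**Theorem 9** (Minimax Error). *Let $\Sigma=\mathbf I_d$ with $d\ge K$. For all $n$ and $\epsilon$,*
$$\mathfrak M_n(\epsilon)\ge c\min\{1,R^{-4}\bar\epsilon\,e^\Lambda\},\qquad\mathfrak M_\infty(\epsilon)\le\min\{R,\ CK^6R^5\epsilon\,e^\Lambda\}.$$

Appendices C.1 and C.2 contain the proofs. With more classes, many can be hidden at once, and the error jumps from negligible to the order of the trivial bound.

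**Theorem 10** (Sharp Threshold). *Let $R\to\infty$ with $\Sigma=\mathbf I_d$, $R^{4/3}\le K\le d$ and $\log(d+Q)=o(R^{2/3})$, where $Q$ is as in Theorem 6. Suppose that, for a constant $b\ge0$,*
$$\epsilon+1/n=\exp\big(-(b+o(1))R^{2/3}\big).$$

*(i) If $b>c_\star$, every choice of stationary point of Subquantile Minimization satisfies*
$$\mathbb E\|\hat W-W^*\|_\Sigma\le\exp\big(-\tfrac12(b-c_\star-o(1))R^{2/3}\big).$$

*(ii) If $b<c_\star$, then $\mathfrak M_n(\epsilon)\ge c_bR$ for large $R$, where $c_b>0$ depends only on $b$. This holds even if only labels may be corrupted.*

See Appendix C.3. Taking $\epsilon=0$ shows that, in this regime, the sample complexity of uncorrupted softmax regression is $\exp((c_\star+o(1))R^{2/3})$.

### 3.3 General Kernels

When the eigenvalues decay, each further direction used to surround a class costs more norm. The relevant quantity is the water-filling capacity
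$$\operatorname{Cap}(P)=\max\Big\{\frac12\sum_{i=1}^K\log(1+\lambda_ia_i):\ a_i\ge0,\ \sum_ia_i\le P\Big\},$$
familiar from bounds on the information gain of a kernel [SKKS10]. Let $\Gamma$ be the unique positive solution of
$$\Gamma=\operatorname{Cap}(R^2/\Gamma^2).$$

**Theorem 11** (Minimax Error for Any Spectrum). *For every $\Sigma$ in Assumption 3, we have $\kappa\le(Ke^\Gamma)^{12}$. Moreover,*
$$\mathfrak M_n(\epsilon)\ge c\min\{1,\bar\epsilon\,(Ke^\Gamma)^{1/25}\},\qquad\mathfrak M_\infty(\epsilon)\le C\epsilon\,(Ke^\Gamma)^{12}.$$

**Corollary 12.** *The following hold for large $R$, with constants depending on the spectrum.*

- *If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, and $K\ge R^{2/(3+\alpha)}$, then $\Gamma\asymp R^{2/(3+\alpha)}$.*
- *If $\lambda_i\asymp e^{-\alpha i}$ with $\alpha>0$, and $K\ge\log R$, then $\Gamma\asymp\log^2R$.*

Appendix D contains both proofs.

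## 4 Discussion

**Theory.** In the regime of Theorem 10, no estimator improves on the threshold constant of Subquantile Minimization. The proof of Theorem 6(b) uses only the size of the retained set. The threshold is therefore a property of the softmax model, and other trimming rules attain it too.

**Interpretation.** The lower bounds concern weights and logits, the quantities bounded in [RG]. They do not prevent accurate prediction of labels, since the classes being moved are rare.

**Assumptions.** We use centered Gaussian features, a well-specified model and a joint norm constraint on the classes. The bound on corrupted features is needed only for the statements about stationary points. We make no claim about the time needed to find such a point.

**Future Work.** We have not optimized the polynomial factors. The sharp constant in the exponent remains open for decaying spectra.

## A Probability Theory

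For $z\in\mathbb R$, put
$$\mu=F'(z)/F(z),\qquad s=z+\mu,\qquad V=1-\mu s.$$
If $\xi$ is standard normal, then $s$ and $V$ are the mean and variance of $z-\xi$ given $\xi\le z$. Hence $0<s<1/\mu$. Differentiation gives $d\mu/dz=-\mu s$ and $ds/dz=V$. As $z$ runs over $\mathbb R$, $\mu$ decreases from $\infty$ to $0$ and $s$ increases from $0$ to $\infty$. We may therefore use any of $z,\mu,s$ as the parameter. Define
$$I(s)=-\log F(z)-\frac{\mu^2}2,\qquad B(s)=I(s)-\frac{\mu s}2.$$

**Lemma 13.**

*(a) We have $I'(s)=-\mu$, $I>0$, and $I(s)\le I(1)+\log(1/s)$ for $s\le1$. Also*
$$G(\mu)=I(s)+\mu s=\log(\sqrt{2\pi}\,\mu)+s^2/2.$$

*(b) The function $\mu^{-2/3}G(\mu)$ has a unique maximizer $\mu_\star$. We have $B=0$ at $\mu_\star$, and $B>0$ for $\mu>\mu_\star$.*

*(c) If $\mu\ge\mu_\star$, then $I(x)\le B(s)+\mu s^3/(2x^2)$ for every $x>0$.*

**Proof.** (a) We compute $dI/dz=-\mu V$, so $I'(s)=-\mu$. Since $I(\infty)=0$, we get $I>0$. The logarithmic bound follows from $\mu<1/s$.

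The expression defining $G(\mu)$ is convex in $z$ and is minimized where $F'/F=\mu$. This gives $G=I+\mu s$, and hence $G'(\mu)=s$. Substituting $F(z)=F'(z)/\mu$ gives the second formula.

(b) We first show that $\psi(s)=\mu s^3$ increases and then decreases. Its derivative has the sign of $\chi=3V-s^2$. Since $dV/dz=\mu(s^2-V)$, at any zero of $\chi$ we have
$$\frac{d\chi}{dz}=2V(3\mu-s)=\frac{2V}s(3-2s^2).$$
Because $0<\psi<s^2$, there are arbitrarily small $s$ with $\chi>0$. The first zero after such a point has $d\chi/dz\le0$. Thus $\chi>0$ whenever $s^2<3/2$. For $s^2>3/2$, every zero is a strict downward crossing, so there is at most one. Finally, $\chi\to-\infty$ as $s\to\infty$. So $\psi$ strictly increases up to some $s_0$ and strictly decreases afterwards.

Now $B'(s)=-\psi'(s)/(2s^2)$ and $B(\infty)=0$. By (a), $B(0+)=\infty$. Hence $B$ has a unique zero $s_\star<s_0$, is positive before it, and is negative after it. The claim follows from
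$$\frac d{d\mu}\big(\mu^{-2/3}G(\mu)\big)=-\tfrac23\mu^{-5/3}B.$$

(c) The right side minus the left side vanishes at $x=s$ and has derivative $(\psi(x)-\psi(s))/x^3$. Since $s<s_0$, this difference decreases on $(0,s)$, then increases, and finally decreases to its limit $B(s)\ge0$. It is therefore nonnegative. ∎

**Proposition 14** ([NT25, Theorem 1.2]). *Let $\gamma$ be the standard Gaussian measure on a Euclidean space. If $A_1,\dots,A_K$ are convex and $\int_{A_j}x\,d\gamma=0$ for every $j$, then $\gamma(\bigcap_jA_j)\ge\prod_j\gamma(A_j)$.*

**Proposition 15** (One-Sided Product Bound). *Let $\xi_1,\dots,\xi_K$ be jointly Gaussian with standard normal marginals. For all $s_1,\dots,s_K>0$,*
$$\mathbb P\{\xi_j\le s_j\text{ for all }j\}\ge\exp\Big(-\sum_jI(s_j)\Big).$$

**Proof.** Write $\xi_j=\langle a_j,g\rangle$, with unit vectors $a_j$ and $g$ standard Gaussian in $\mathbb R^K$. Let $z_j,\mu_j$ correspond to $s_j$, and fix $0<\tau<\min_j\mu_j$. Take independent copies $g^1,\dots,g^N$ with average $\bar g$, and define convex subsets of $\mathbb R^{KN}$ by
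$$A_j=\Big\{\max_{l\le N}\langle a_j,g^l-\bar g\rangle\le s_j+\tau\Big\}.$$
The deviations $(g^l-\bar g)_l$ are independent of $\bar g$. By permutation symmetry, $\mathbb E[g^l\mathbf 1_{A_j}]=\mathbb E[\bar g\mathbf 1_{A_j}]=0$. So Proposition 14 applies, and
$$\mathbb P\{\xi_j\le s_j+2\tau\ \ \forall j\}^N\ge\mathbb P\Big(\{\|\bar g\|\le\tau\}\cap\bigcap_jA_j\Big)\ge\mathbb P\{\|\bar g\|\le\tau\}\prod_j\mathbb P(A_j).$$

Fix $j$ and put $x_l=\langle a_j,g^l\rangle$. Conditionally on $\max_lx_l\le z_j$, the $x_l$ are independent and identically distributed with mean $-\mu_j$. For large $N$, the law of large numbers gives
$$\tfrac12F(z_j)^N\le\mathbb P\Big\{\max_lx_l\le z_j,\ |\bar x+\mu_j|\le\tau\Big\}\le\mathbb P(A_j)\,\mathbb P\{\bar x\le\tau-\mu_j\}\le\mathbb P(A_j)\,e^{-N(\mu_j-\tau)^2/2}.$$
Combine the two displays and take $N$-th roots. Then let $N\to\infty$, followed by $\tau\to0$. ∎

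The next comparison goes back to [Kan77, Vaa79].

**Lemma 16.** *If $Z\sim\mathcal N(0,\Omega)$ in $\mathbb R^K$ and $t>0$, then*
$$\mathbb P\{\|Z\|_\infty\le t\}\ge\det\big(\mathbf I+\pi\Omega/(2t^2)\big)^{-1/2}.$$

**Proof.** By a limiting argument, assume $\Omega$ is invertible. In $\mathbb E\prod_j\mathbf 1\{|Z_j|\le t\}$, replace the factors one at a time by $e^{-\pi Z_j^2/(4t^2)}$. At each step, integrating out the other coordinates leaves an even log-concave function $f$ of $Z_j$, by Prékopa's theorem.

The difference $D(x)=\mathbf 1\{|x|\le t\}-e^{-\pi x^2/(4t^2)}$ has integral zero, and $D(x)(f(x)-f(t))\ge0$ for all $x$. So no replacement increases the expectation. The final expectation equals the right side of the claim. ∎

## B Proofs for Structural Results

### B.1 Proof of Lemma 5

**Proof.** Put $v_j=\Sigma^{1/2}w_j$ and $v_j'=\Sigma^{1/2}w_j'$. Represent the logits as $\langle v_j,g\rangle$ and $\langle v'_j,g\rangle$, with $g$ standard Gaussian in the span of these vectors. Since $\|v_i-v_j\|\le\sqrt2R$, each $\log p_j$ is $\sqrt2R$-Lipschitz in $g$. Define
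$$\omega_{ij}=\mathbb E\min(p_i,p_j),\qquad\delta_{ij}=\|(v_i'-v_j')-(v_i-v_j)\|\le2\sqrt2R.$$

*One pair of classes.* Let $u_k=\log(p_k'/p_k)$. Then $u_i-u_j=\delta_{ij}\xi$, where $\xi$ is the coordinate of $g$ along a unit vector. Both $|e^u-1|$ and $|e^{u/2}-1|$ are at least $c\min(1,|u|)$, and $\min(1,|u|)$ is subadditive. Therefore
$$\sum_k|p_k'-p_k|\ge c\min(p_i,p_j)\min(1,\delta_{ij}|\xi|),$$
$$\sum_k\big(\sqrt{p_k'}-\sqrt{p_k}\big)^2\ge c\min(p_i,p_j)\min(1,\delta_{ij}|\xi|)^2.$$

Let $r=1/(4R)$. Increasing $\xi$ by $2r$ maps the slab $\{|\xi|<r\}$ into its complement. On the slab, this shift multiplies $\min(p_i,p_j)$ by at least $e^{-1/\sqrt2}$ and the Gaussian density by at least $e^{-1/4}$. The product of these factors exceeds $1/3$. Hence $\mathbb E[\min(p_i,p_j)\mathbf 1\{|\xi|\ge r\}]\ge\omega_{ij}/4$. Since $\delta_{ij}r\le1$, we obtain
$$\mathrm{TV}\ge c\,\omega_{ij}\delta_{ij}/R,\qquad H^2\ge c\,\omega_{ij}\delta_{ij}^2/R^2.\tag{1}$$

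*Connecting the classes.* Let $A$ be a nonempty proper set of classes, and put $f=\sum_{i\in A}p_i$. Then
$$\nabla f=\sum_{i\in A,\,j\notin A}p_ip_j(v_i-v_j),\qquad\|\nabla f\|^2\le2R^2f^2(1-f)^2\le\tfrac12R^2f(1-f).$$
The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ gives
$$\frac{\pi_\star}2\le(\mathbb Ef)(1-\mathbb Ef)=\mathbb E[f(1-f)]+\operatorname{Var}f\le\frac{3R^2}2\,\mathbb E[f(1-f)]\le\frac{3R^2K^2}8\max_{i\in A,\,j\notin A}\omega_{ij}.$$
So the graph of pairs with $\omega_{ij}\ge\pi_\star/(KR)^2$ is connected. The $\delta_{ij}$ obey the triangle inequality, and thus
$$\|W-W'\|_\Sigma\le\sqrt K\max_{i,j}\delta_{ij}\le K^{3/2}\max_{\text{edges }ij}\delta_{ij}.$$
Applying (1) to the maximizing edge proves both claims. ∎

### B.2 Proof of Theorem 6

**Proof.** We regard $W$ as an operator from $\mathcal H$ to $\mathbb R^K$. The gradient of $\log p_j$ with respect to the logits has norm at most $\sqrt2$, and its coordinates sum to zero. In particular, the loss is $\sqrt2$-Lipschitz in the logits. So are the total variation and squared Hellinger distances from $p$ to any fixed distribution on the classes.

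Fix $d$, and let $\Pi$ project onto the first $d$ eigenvectors. Let $\mathcal N$ be a $(1/n)$-net of the weights in $\mathcal B$ supported on their span, with $|\mathcal N|\le(3Rn)^{dK}$. For each $W\in\mathcal B$ there is $W'\in\mathcal N$ such that, for all $\phi$,
$$\|(W-W')\phi\|\le\beta(\phi)\triangleq R\|\phi-\Pi\phi\|+\|\Pi\phi\|/n.\tag{2}$$
Here $\mathbb E\beta\le R(\sum_{i>d}\lambda_i)^{1/2}+\sqrt d/n$. Choosing $d$ optimally makes both $\mathbb E\beta$ and $n^{-1}\log(2|\mathcal N|)$ at most $C\zeta_n$.

(a) We use the estimator of [Yat85]. For each pair in $\mathcal N$, choose an event attaining their total variation distance. Let $\|\cdot\|_{\mathcal A}$ be the largest discrepancy over these events. Let $P_n$ and $\tilde P_n$ be the clean and observed empirical measures, and let $\hat W\in\mathcal N$ minimize $\|P_W-\tilde P_n\|_{\mathcal A}$. If $W_0\in\mathcal N$ approximates $W^*$ as in (2), then
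$$\mathrm{TV}(P_{\hat W},P_{W_0})\le2\|P_{W_0}-\tilde P_n\|_{\mathcal A}\le C\zeta_n+2\epsilon+2\|P_{W^*}-P_n\|_{\mathcal A}.$$
By Hoeffding's inequality, the last term has expectation at most $C\sqrt{\zeta_n}$. So $\mathbb E\,\mathrm{TV}(P_{\hat W},P_{W^*})\le2\epsilon+o(1)$ uniformly, and Lemma 5 proves (a).

(b) Let $\ell_i$ be the clean losses, and define
$$D(W)=\frac1n\sum_i\big(\ell_i(W)-\ell_i(W^*)\big),\qquad U=\sup_{W\in\mathcal B}\big\{H^2(P_W,P_{W^*})-D(W)\big\}\ge0.$$
We bound $U$ by the standard likelihood argument. For fixed $W$,
$$\mathbb Ee^{-nD(W)/2}=(1-H^2/2)^n\le e^{-nH^2/2}.$$
Jensen's inequality then gives $\mathbb E\max_{\mathcal N}(H^2-D)\le2n^{-1}\log|\mathcal N|$. By (2) and the Lipschitz bounds, $\mathbb EU\le C\zeta_n$.

Let $\hat W$ be stationary with retained set $S$, and put $\Delta=\hat W-W^*$. Let $\|\Delta\|_\circ$ denote $\|\Delta\|_\Sigma$ with $\Sigma$ replaced by the identity. At a feature $\phi$, the losses of $\hat W$ and $W^*$ differ by at most $\sqrt2\|\Delta\|_\circ\|\phi\|$.

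Convexity and stationarity give $\sum_{i\in S}(\tilde\ell_i(\hat W)-\tilde\ell_i(W^*))\le0$. To turn this sum into $nD(\hat W)$, remove the modified terms and add the clean terms whose indices were modified or trimmed. There are at most $2\epsilon n$ such indices. Thus
$$D(\hat W)\le\sqrt2\,Y\|\Delta\|_\circ,\qquad Y\triangleq\epsilon\sqrt Q+\frac2n\max_{|J|\le2\epsilon n}\sum_{i\in J}\|\phi_i\|.$$

If $\epsilon=0$, then $Y=0$. Otherwise take $r=\sqrt{\operatorname{Tr}\Sigma}+\sqrt{2\log(1/\epsilon)}$. Gaussian concentration gives $\mathbb P\{\|\phi\|>\sqrt{\operatorname{Tr}\Sigma}+x\}\le e^{-x^2/2}$, so
$$\mathbb EY\le\epsilon\sqrt Q+4\epsilon r+2\,\mathbb E(\|\phi\|-r)_+\le C\eta.$$
By Lemma 5, every stationary point satisfies
$$\|\Delta\|_\Sigma^2\le C\kappa\,(U+Y\|\Delta\|_\circ).$$
Substitute either $\|\Delta\|_\circ\le2R$ or $\|\Delta\|_\circ\le\|\Delta\|_\Sigma/\sqrt{\lambda_{\min}(\Sigma)}$. Solving for $\|\Delta\|_\Sigma$ and taking expectations proves the two bounds. ∎

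### B.3 Proof of Lemma 7

**Proof.** Let $W^\theta$ be $W$ with $w_j=\theta\mathbf e_i$ for $j\in A$. Then $W^\delta\in\mathcal B$, and
$$\|W^\delta-W\|_\Sigma^2=\delta^2h(K-h)/K\ge h\delta^2/2.$$
Given $\phi$, the probability of a label in $A$ is $q_\theta=he^{\theta\xi}/(he^{\theta\xi}+T)$. The conditional laws within $A$ and within its complement do not depend on $\theta$. Hence
$$\mathrm{TV}(P_W,P_{W^\delta})=\mathbb E|q_\delta-q_0|\le\int_0^\delta\mathbb E\big[|\xi|q_\theta\big]\,d\theta\le\bar\epsilon/4.$$

Couple the two samples using identical features and optimally coupled labels. Since $\lfloor\epsilon n\rfloor+1\ge n\bar\epsilon/2$, Markov's inequality shows that at most $\lfloor\epsilon n\rfloor$ labels differ with probability at least $1/2$.

Under $W$, the adversary draws the coupled labels and substitutes them whenever its budget allows. Under $W^\delta$, it does nothing. The learner then sees the same data in both cases with probability at least $1/2$. The two risks sum to at least $\frac12\|W^\delta-W\|_\Sigma$, so one of them is at least $\delta\sqrt h/6$. ∎

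## C Proofs for Isotropic Design

Put $m=\min\{K,(R/\mu_\star)^{2/3}\}$ and $\mu=R/m^{3/2}\ge\mu_\star$. Let $s$ and $B=B(s)$ correspond to $\mu$. Either $m=K$ or $B=0$, so
$$\Lambda=mG(\mu)=mB+\tfrac32m\mu s,\qquad KB=mB.\tag{3}$$
Also $m\ge c$, so Lemma 13(a) gives
$$0<G(\mu)\le C+\log R.\tag{4}$$

**Lemma 17** (Simplex Construction). *Let $\Sigma=\mathbf I_d$ with $d\ge K$. There are an integer $k\le\max\{1,m-1\}$ and weights $W$ with the following properties.*

- *The vectors $w_1,\dots,w_k$ lie in the span of $\mathbf e_1,\dots,\mathbf e_k$, and all other $w_j$ are zero.*
- *$\|W\|_{\mathcal H}^2\le R^2-c$.*
- *$M=\max_{j\le k}Z_j$ satisfies $\mathbb Ee^{-M}\le CR^4e^{-\Lambda}$.*

**Proof.** If $m<2$, take $k=1$ and $W=0$. This suffices because (4) gives $e^\Lambda\le CR^2$.

Otherwise let $k=\lfloor m\rfloor-1$, and for $j\le k$ set
$$w_j=k\mu\Big(\mathbf e_j-\frac1k\sum_{l\le k}\mathbf e_l\Big).$$
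Then $\|W\|_{\mathcal H}^2=k^2\mu^2(k-1)\le R^2-R^2/m\le R^2-c$.

With $g_j=\langle\mathbf e_j,\phi\rangle$ and $\bar g$ their average over $j\le k$, we have $k\mu\max_{j\le k}g_j=M+k\mu\bar g$. The two summands are independent. Therefore
$$\mathbb Ee^{-M}=e^{-k\mu^2/2}\,k\int\big(F(z)e^{-\mu z}\big)^{k-1}e^{-\mu z}F'(z)\,dz\le ke^{-(k-1)G(\mu)},$$
where we used $F(z)e^{-\mu z}\le e^{\mu^2/2-G(\mu)}$. Since $k-1\ge m-3$, the right side is at most $me^{3G(\mu)}e^{-\Lambda}$. Now apply (4) and $m\le CR$. ∎

### C.1 Proof of Theorem 8

**Proof.** In Lemma 17, class $K$ has zero weight, so $p_K\le e^{-M}$. This proves the upper bound.

For the lower bound, let $\Sigma$ be arbitrary. Fix $W\in\mathcal B$ and a class $i$. The variances $\sigma_j^2=\operatorname{Var}Z_j$ sum to at most $R^2$. Put $t=m\mu s$, and consider the event
$$E=\{-Z_i\le1\}\cap\{Z_j\le t\text{ for all }j\ne i\}.$$
On $E$, we have $p_i\ge e^{-t-1}/K$. Constraints with $\sigma_j=0$ hold automatically and may be omitted. Proposition 15 and Lemma 13(a),(c) give
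$$-\log\mathbb P(E)\le I(1/R)+\sum_{j\ne i}I(t/\sigma_j)\le C+\log R+KB+\frac{\mu s^3R^2}{2t^2}.$$
Since $R^2=\mu^2m^3$, the last term equals $m\mu s/2$. By (3), $t+KB+m\mu s/2=\Lambda$. Hence $\mathbb Ep_i\ge c(KR)^{-1}e^{-\Lambda}$. ∎

### C.2 Proof of Theorem 9

**Proof.** Theorem 8 gives $\kappa\le CK^6R^5e^\Lambda$, so the upper bound follows from Theorem 6(a).

For the lower bound, take $W$ from Lemma 17 and $\xi=\langle\mathbf e_K,\phi\rangle$. Since $k<K$, the variables $\xi$ and $M$ are independent. For any set $A$ disjoint from $\{1,\dots,k\}$, we have $T\ge e^M$. By Cauchy–Schwarz, $\mathbb E|\xi|e^{\delta|\xi|}\le\sqrt2e^{\delta^2}$. Thus
$$\mathbb E\big[|\xi|e^{\delta|\xi|}/T\big]\le CR^4e^{\delta^2-\Lambda}.\tag{5}$$
Apply Lemma 7 with $A=\{K\}$ and $\delta=c\min\{1,R^{-4}\bar\epsilon e^\Lambda\}$, for a small enough $c$. ∎

### C.3 Proof of Theorem 10

**Proof.** (i) Theorem 8 gives $\kappa\le\exp((c_\star+o(1))R^{2/3})$. By hypothesis, both $R\eta$ and $\zeta_n\le dK\log(3Rn)/n$ are at most $\exp(-(b-o(1))R^{2/3})$. Theorem 6(b) gives the claim.

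(ii) Choose $\tau\in(0,1)$ with $c_\star(1-\tau)^{2/3}-\tau^2>b$. Apply Lemma 17 with radius $(1-\tau)R$. For large $R$, its exponent is $c_\star(1-\tau)^{2/3}R^{2/3}$, and it uses only $k=O(R^{2/3})$ classes.

Let $A$ consist of $h=\lfloor R^{4/3}/2\rfloor$ of the remaining classes, and put $\delta=\tau R^{1/3}$. Then
$$\|W\|_{\mathcal H}^2+h\delta^2\le(1-\tau)^2R^2+\tau^2R^2\le R^2.$$
By (5), for large $R$,
$$h\delta\,\mathbb E\big[|\xi|e^{\delta|\xi|}/T\big]\le CR^6\exp\big((\tau^2-c_\star(1-\tau)^{2/3})R^{2/3}\big)\le\bar\epsilon/4.$$
Lemma 7 gives $\mathfrak M_n(\epsilon)\ge\delta\sqrt h/6\ge\tau R/9$. ∎

## D Proofs for General Kernels

### D.1 Proof of Theorem 11

**Proof.** *Upper bound.* Let $W\in\mathcal B$ have singular values $\sigma_1\ge\dots\ge\sigma_K$, so that $\sum_i\sigma_i^2\le R^2$. By Horn's inequality [Hor50], the product of the $k$ largest singular values of $W\Sigma^{1/2}$ is at most $\prod_{i\le k}\sigma_i\sqrt{\lambda_i}$, for every $k$. The function $x\mapsto\log(1+e^{2x}/\Gamma^2)$ is convex and increasing, so weak majorization gives
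$$\tfrac12\log\det\big(\mathbf I+W\Sigma W^\top/\Gamma^2\big)\le\tfrac12\sum_{i\le K}\log(1+\lambda_i\sigma_i^2/\Gamma^2)\le\operatorname{Cap}(R^2/\Gamma^2)=\Gamma.$$

Apply Lemma 16 with $t=\sqrt{\pi/2}\,\Gamma$. With probability at least $e^{-\Gamma}$, all logits lie in $[-t,t]$, and then every $p_j\ge e^{-2t}/K$. Hence $\pi_\star\ge e^{-4\Gamma}/K$.

Also $\Gamma\ge\frac12\log(1+R^2/\Gamma^2)$, so $R\le\Gamma e^\Gamma\le e^{2\Gamma}$. Therefore $\kappa\le K^6e^{12\Gamma}$, and Theorem 6(a) gives the bound on $\mathfrak M_\infty$.

*Lower bound.* Take an optimal allocation $(a_i)$ for $\operatorname{Cap}(R^2/\Gamma^2)$ and put $x_i=\lambda_ia_i$. Then $\sum_i\log(1+x_i)=2\Gamma$.

We first remove the small $x_i$. Split the indices with $x_i<1$ into blocks whose $x_i$ sum to a value in $[1,2)$, and discard a remainder whose sum is below $1$. Move the allocation of each block to its smallest index, which has the largest eigenvalue. The new $x_i$ at that index is at least $1$. Since $\log2>2/3$, each block keeps at least a third of its contribution.

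Among the indices that now have $x_i\ge1$, retain the $\lfloor(K-1)/2\rfloor\ge K/4$ with the largest $x_i$, or all of them if there are fewer. The resulting set $J$ satisfies
$$\sum_{i\in J}a_i\le R^2/\Gamma^2,\qquad\sum_{i\in J}\log(1+x_i)\ge(2\Gamma-1)/12.$$

For each $i\in J$, give two classes the weights $\pm\frac12\Gamma\sqrt{a_i}\,\mathbf e_i$. Give weight zero to all other classes, including class $K$. Then $\|W\|_{\mathcal H}^2\le R^2/2$. The nonzero logits are $\pm\frac12\Gamma\sqrt{x_i}\,g_i$, with independent standard normal $g_i$.

Let $T=\sum_{j<K}e^{Z_j}$. We always have $T\ge K-1$. We also have $T\ge e^{\Gamma/4}$ unless $|g_i|\le1/(2\sqrt{x_i})$ for all $i\in J$. That event has probability at most
$$\prod_{i\in J}(2\pi x_i)^{-1/2}\le\prod_{i\in J}(1+x_i)^{-1/2}\le e^{(1-2\Gamma)/24}.$$
It follows that
$$(\mathbb ET^{-2})^{1/2}\le C\min\{K^{-1},e^{-\Gamma/24}\}\le C(Ke^\Gamma)^{-1/25}.$$

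Take $\xi=\langle\mathbf e_1,\phi\rangle$. For $\delta\le1/2$, Cauchy–Schwarz gives $\mathbb E[|\xi|e^{\delta|\xi|}/T]\le C(Ke^\Gamma)^{-1/25}$. Lemma 7 with $A=\{K\}$ and $\delta=c\min\{1,\bar\epsilon(Ke^\Gamma)^{1/25}\}$ proves the lower bound. ∎

### D.2 Proof of Corollary 12

**Proof.** By monotonicity, $\Gamma$ lies between $t$ and $\operatorname{Cap}(R^2/t^2)$ for every $t>0$. For any $k\le K$ and $\nu>0$,
$$k\log(1+\lambda_kP/k)\le2\operatorname{Cap}(P)\le\sum_i\log_+(\nu\lambda_i)+P/\nu.$$
The first inequality uses equal allocation to $k$ coordinates. The second uses $\log(1+\lambda a)\le\log_+(\nu\lambda)+a/\nu$.

Set $P=R^2/t^2$. For polynomial decay, take $t=R^{2/(3+\alpha)}$, $k=\lfloor t\rfloor$ and $\nu=t^\alpha$. For exponential decay, take $t=\log^2R$, $k=\lfloor\min(1,1/\alpha)\log R\rfloor$ and $\nu=P$. In each case both outer expressions have order $t$, so $\Gamma\asymp t$. ∎
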